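# Effects of heavy tails on empirical likelihood in growing dimension

Claude

*Autonomous unpublished manuscript*

## Summary

We study the empirical likelihood ratio for a $p$-dimensional mean when the data are a nonsingular linear transformation of independent components that need not have four moments. We show that the ratio splits into the $p$ univariate ratios of the components and an interaction term. For identically distributed components with a finite moment of order above two, and $p\le n^{1-\delta}$ for some $\delta>0$, this gives the leading bias of the ratio and a necessary and sufficient condition for the usual normal limit. With tail index $\alpha>2$, the condition is $p=o(n^{\min(\alpha-2,\,2/3)})$. Thus $8/3$ moments support the rate $o(n^{2/3})$ and fewer in general do not. For tail index in $(1,2)$ and $p=o(n^{1/2})$, the ratio is still asymptotically normal, but with a larger mean.

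*Some key words:* Asymptotic normality; Empirical likelihood; Heavy tail; High-dimensional data; Independent components.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent and identically distributed in $R^p$ with mean $\mu$. The empirical likelihood ratio statistic of Owen (1988, 1990) is
$$w_n(\mu)=-2\log\sup\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iX_i=\mu\Big\}.$$
For fixed $p$, a nonsingular variance is enough for a $\chi^2_p$ limit. When $p\to\infty$, the corresponding statement is that, in distribution,
$$(2p)^{-1/2}\{w_n(\mu)-p\}\to N(0,1).\tag{1}$$

Known results for (1) pay for dimension with moments. Hjort et al. (2009) obtained $p=o(n^{1/3})$ for bounded data, and Peng & Schick (2013) gave related results under Lindeberg-type conditions. In a linear model with bounded covariance eigenvalues, Chen et al. (2009) obtained $p=o(n^{1/4})$ under four moments and $p=o(n^{1/2-1/(8k)})$ under $4k\ge12$ moments. Liu et al. (2013) reached comparable rates without the linear structure. Shen & Xu (2026) proved (1) for $p=o\{(n/\log n)^{2/3}\}$ under sub-Gaussian tails. The exponent $2/3$ is familiar from parametric likelihood (Portnoy, 1988; He et al., 2021; Chardon et al., 2026).

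Chen et al. (2009, §2) took four moments as their minimum because the sample covariance matrix can diverge otherwise, and they left open whether (1) survives such divergence. We approach this through a structural question. A parametric loglikelihood ratio is additive over independent components. Empirical likelihood places one weight on each whole observation and makes no use of independence. Is it nevertheless additive?

We show that it is, up to a small interaction term. The effect of heavy tails then reduces to a univariate calculation, which we carry out. For identically distributed independent components, $8/3$ moments give (1) for all $p=o(n^{2/3})$, and (1) can hold while the sample covariance matrix diverges. Our model is narrower than those above in its dependence structure, and wider in its tails.

Products of marginal empirical likelihoods were proposed by Jaeger & Lazar (2015) as a substitute for the joint one. Peng (2004) constructed a modified empirical likelihood for a univariate heavy-tailed mean. That self-normalization can remove a fourth moment condition is known for correlation matrices (Heiny & Parolya, 2024), and Li et al. (2026) study a related question for Hotelling's statistic.

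## 2. Preliminaries

Throughout,
$$X_i=\Gamma Z_i+\mu,\tag{2}$$
where $\Gamma$ is a nonsingular $p\times p$ matrix and $Z_i=(Z_{i1},\ldots,Z_{ip})^{\rm T}$ has independent components. This is the model of Chen et al. (2009) with a square $\Gamma$, full independence and no moment requirement. The statistic $w_n(\mu)$ does not depend on $\Gamma$, so no eigenvalue condition is needed. Except in Theorem 1, the $Z_{ij}$ are copies of a variable $Z$ whose distribution is fixed and satisfies one of the following.

*Assumption* 1. $E(Z)=0$ and $E(Z^2)=1$.

*Assumption* 2. $E(Z)=0$ and $Z$ is in the domain of attraction of a stable law with index $\alpha\in(1,2)$.

Put $\xi_{ij}=Z_{ij}/d_n$. Here $n\,{\rm pr}(|Z|>d_n)\to1$ under Assumption 2, and $d_n=n^{1/2}$ otherwise. We regard $(\xi_{ij})$ as an $n\times p$ matrix with columns $\xi_j$. With $\log u=-\infty$ for $u\le0$, duality gives
$$w_n(\mu)=2\sup_{t\in R^p}\sum_i\log\Big(1+\sum_jt_j\xi_{ij}\Big).$$
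The ratio for the $j$th component alone is $w_{nj}=2\sup_{t\in R}\sum_i\log(1+t\xi_{ij})$.

Suppose that every column contains both signs, and let $\lambda_j$ be the maximizer for $w_{nj}$. Define
$$m_{ij}=(1+\lambda_j\xi_{ij})^{-1},\qquad a_{ij}=m_{ij}\xi_{ij},\qquad x_{ij}=1-m_{ij}=\lambda_ja_{ij}.$$
The columns $a_j$ and $x_j$ sum to zero. Let $\omega(u)=u-\log(1+u)$, so that $\omega(u)\ge\min(u^2,|u|)/4$. Then $w_{nj}=2\sum_i\omega(-x_{ij})$, and hence
$$\|x_j\|+\max_i(m_{ij}+|\log m_{ij}|)\le C(1+w_{nj}).\tag{3}$$
We use $C$ and $c$ for positive constants that may change between lines.

The idea is to try the products $M_i=\prod_jm_{ij}$ as weights for the joint problem. Put
$$e_i=M_i\Big(1+\sum_j\lambda_j\xi_{ij}\Big)-1,\qquad A=(M_i\xi_{ij})_{n\times p},\qquad r=A^{\rm T}1_n.$$
Since $-2\sum_i\log M_i=\sum_jw_{nj}$, substituting $t=\lambda+h$ gives the exact identity
$$w_n(\mu)-\sum_{j=1}^pw_{nj}=2\sup_{h\in R^p}H(h),\qquad H(h)=\sum_i\log\{1+e_i+(Ah)_i\}.\tag{4}$$
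Both $e$ and $A$ are multilinear in the centred columns $x_j$ and $a_j$, and these are controlled by (3) however large the observations are. The usual requirement that all $\lambda^{\rm T}(X_i-\mu)$ be small is therefore avoided.

## 3. Effects of heavy tails

Our first result uses no moments, and the distributions of the components may differ and depend on $n$.

**Theorem 1.** *Let $s_n=\sum_j(1+w_{nj})^2$. If $s_n=o_p(n^{1/2})$ in model (2), then*
$$w_n(\mu)=\sum_jw_{nj}+O_p(s_nn^{-1/2}).$$

Under either assumption $s_n=O_p(p)$, by Lemma 1 in the Appendix. Empirical likelihood is then additive up to $o_p(1)$ when $p=o(n^{1/2})$. At higher dimensions the components interact, by an amount that to leading order does not depend on their distribution.

**Theorem 2.** *Suppose that Assumption 1 holds and that $E|Z|^{2+\delta}<\infty$ and $p\le n^{1-\delta}$ for some $\delta>0$. Then*
$$w_n(\mu)=\sum_jw_{nj}+\{1+o_p(1)\}\frac{p^2}{2n}+O_p(pn^{-1/2}).$$

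The constant agrees with the fixed-dimension Bartlett expansion (DiCiccio et al., 1991; Liu & Chen, 2010). For normal data that expansion gives biases $p(p+2)/(2n)$ for $w_n(\mu)$ and $3p/(2n)$ for $\sum_jw_{nj}$.

It remains to find the bias of a univariate ratio. Since $w_{nj}$ can be infinite, we put $\bar w_{nj}=\min(w_{nj},n^{1/2})$ and $b_n=E(\bar w_{n1})-1$. For a standard normal variable $G$, let
$$g(x)=E\Big[\sup_t\{2tG-t^2+2\log(1+tx)\}\Big]-1.$$
This is the limiting bias caused by one observation of size $xn^{1/2}$. Lemma 5 shows that $g(x)$ lies between two positive multiples of $\log(1+x^4)$.

**Theorem 3.** *Under Assumption 1, $b_n=\{1+o(1)\}\,nE\{g(n^{-1/2}Z)\}+O(n^{-1})$.*

Combining these results determines when (1) holds.

**Theorem 4.** *Suppose that Assumption 1 holds and $p\to\infty$. Suppose also that either $p=o(n^{1/2})$ or the conditions of Theorem 2 hold. Then*
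$$w_n(\mu)=p+(2p)^{1/2}\zeta_n+\{1+o_p(1)\}\Big[np\,E\{g(n^{-1/2}Z)\}+\frac{p^2}{2n}\Big],\tag{5}$$
*where $\zeta_n\to N(0,1)$ in distribution. Consequently, (1) holds if and only if*
$$p=o(n^{2/3})\quad\text{and}\quad p^{1/2}\,nE\{\log(1+Z^4/n^2)\}\to0.\tag{6}$$

If $E|Z|^q<\infty$ with $2<q<4$, dominated convergence gives $nE\{\log(1+Z^4/n^2)\}=o(n^{1-q/2})$. Hence (1) holds for $p=O(n^{q-2})$ when $q<8/3$, and for all $p=o(n^{2/3})$ when $q=8/3$. In model (2), moments beyond $8/3$ do not improve the rate.

With infinite variance the univariate limit is different. Let $S$ be the value at time one of the centred stable Lévy process that is the limit of the partial sums of $\xi_{i1}$, and let $Y_1,Y_2,\ldots$ be its jumps in $[0,1]$. Define
$$W=2\sup_t\Big\{tS-\sum_k\omega(tY_k)\Big\}.$$

**Theorem 5.** *Under Assumption 2, $1+b_n\to E(W)>1$ and $0<{\rm var}(W)<\infty$. If $p\to\infty$ and $p=o(n^{1/2})$, then*
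$$\{p\,{\rm var}(W)\}^{-1/2}\{w_n(\mu)-p(1+b_n)\}\to N(0,1)$$
*in distribution. In particular, (1) fails for every such $p$.*

## 4. Power-law tails

Suppose that Assumption 1 holds and ${\rm pr}(|Z|>x)\sim c_0x^{-\alpha}$ with $2<\alpha<4$. By Lemma 5 and dominated convergence,
$$nE\{g(n^{-1/2}Z)\}\sim c_0c_\alpha n^{1-\alpha/2},\qquad c_\alpha=\int_0^\infty g'(x)x^{-\alpha}\,dx\in(0,\infty).$$
Among sequences $p\to\infty$ with $p\le n^{1-\delta}$ for some $\delta>0$, Theorem 4 therefore shows that
$$\text{(1) holds if and only if }\ p=o\big(n^{\min(\alpha-2,\,2/3)}\big).$$
If $\alpha<8/3$ and $p\sim\tau n^{\alpha-2}$, the left side of (1) converges to a normal law with variance one and mean $c_0c_\alpha(\tau/2)^{1/2}$. So the exponent $8/3$ cannot be lowered.

The largest eigenvalue of $n^{-1}\sum_iZ_iZ_i^{\rm T}$ is at least $\max_{i,j}Z_{ij}^2/n$. It diverges in probability once $p/n^{\alpha/2-1}\to\infty$. For $2<\alpha<10/3$ there is thus a polynomial range of dimensions in which the sample covariance matrix diverges and (1) still holds. For standardized $t_3$ components, this range lies between $n^{1/2}$ and $n^{2/3}$. This answers the question of Chen et al. (2009) for model (2).

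We have not treated rectangular $\Gamma$ or dependent components. Under Assumption 2 we have not gone beyond $p=o(n^{1/2})$.

## Appendix

### *Technical details*

Products of vectors are taken coordinatewise. For a matrix, $\|\cdot\|$ is the operator norm.

**Lemma 1.** *Under Assumption 1 or 2, for large $n$ and $C\le x\le n^{1/3}$, the following holds with probability at least $1-C\exp(-x^c)$: $\lambda_1$ exists, $|\lambda_1|\le x$ and $w_{n1}\le x^2$. In particular, every moment of $\bar w_{n1}$ is bounded, and ${\rm pr}(\bar w_{n1}\ne w_{n1})\le C\exp(-n^c)$.*

*Proof.* We drop the column index. There is $\gamma\in(1,2]$ such that, for $x$ in the stated range,
$$nE\min(\xi^2,|\xi|)\le C,\qquad nE\{\min(x^2\xi^2,1);|\xi|\le1\}\ge cx^\gamma.$$
Under Assumption 1 take $\gamma=2$. Under Assumption 2 any $\gamma<\alpha$ will do, by Karamata's theorem and Potter's bounds. Let
$$U=\Big|\sum_{|\xi_i|\le1}\xi_i\Big|+\sum_{|\xi_i|>1}(1+\log|\xi_i|).$$
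The first bound and $E(\xi)=0$ give $E(e^U)\le C$. For $|t|\le x$,
$$\sum_i\log(1+t\xi_i)\le xU-\sum_{|\xi_i|\le1}\omega(t\xi_i).$$
With the stated probability, $U\le x^{(\gamma-1)/2}$ and, by Chernoff's bound, the last sum is at least $cx^\gamma$ at $t=\pm x$. The concave function on the left is then negative at $\pm x$ and zero at the origin. Its maximizer lies in $(-x,x)$ and its maximum is at most $x^{3/2}$. □

Let $\mathcal F$ be generated by the order statistics of the $p$ columns, and write $E_*$ for expectation given $\mathcal F$. Given $\mathcal F$, the $\lambda_j$ and $w_{nj}$ are constants, and the columns are permuted independently and uniformly. For a uniformly permuted vector $y$ and a fixed vector $f$,
$$E_*(y^{\rm T}f)^2\le\frac{(1_n^{\rm T}y)^2(1_n^{\rm T}f)^2}{n^2}+\frac{\|y\|^2\|f\|^2}{n-1},\tag{A1}$$
with equality when both vectors sum to zero.

**Lemma 2.** *Suppose that $\sigma=n^{-1}\sum_j\|x_j\|^2\le1$. Put $e^0=-\sum_{j<k}x_jx_k$ and $r_j^0=-a_j^{\rm T}\sum_{k\ne j}x_k$. Then*
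$$E_*\{\|e\|^2+(1_n^{\rm T}e)^2\}\le Cn\sigma^2,\qquad E_*\|e-e^0\|^2\le Cn\sigma^3,$$
$$E_*(r_j^2+\|A_j-a_j\|^2)\le C\sigma\|a_j\|^2,\qquad E_*(r_j-r_j^0)^2\le C\sigma^2\|a_j\|^2.$$

*Proof.* For a set $D$ of columns let $x_D=\prod_{j\in D}x_j$. Let
$$M^{(j)}=\prod_{k\ne j}(1_n-x_k)=\sum_{D\not\ni j}(-1)^{|D|}x_D.$$
Then $A_j=a_jM^{(j)}$, $r_j=a_j^{\rm T}(M^{(j)}-1_n)$ and
$$e=M-1_n+\sum_jx_jM^{(j)}=-\sum_{|D|\ge2}(-1)^{|D|}(|D|-1)x_D.$$
Given $\mathcal F$, the vectors $x_D$ for distinct $D$ are uncorrelated, and $E_*\|x_D\|^2=n\prod_{j\in D}(\|x_j\|^2/n)$. Distinct coordinates of $x_j$ have correlation $-1/(n-1)$, so $E_*(1_n^{\rm T}x_D)^2\le2E_*\|x_D\|^2$ for $|D|\ge2$. Also $\sum_{|D|=k}E_*\|x_D\|^2\le n\sigma^k/k!$. Summing over $k$, and applying (A1) with $y=a_j$, gives all four bounds. □

*Proof of Theorem* 1. Delete any column that vanishes identically. With probability tending to one, all $w_{nj}$ are finite, so each remaining column contains both signs. Rescale the columns of $A$, and correspondingly $r$ and $h$, so that $\|a_j\|=1$.

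Put $\epsilon=s_nn^{-1/2}$. By (3), $n\sigma\le Cs_n$, and clearly $p\le s_n$. Lemma 2 shows that $\|e\|$, $|1_n^{\rm T}e|$, $\|r\|$ and $\|A-(a_{ij})\|$ are $O_p(\epsilon)$. By (A1), $E_*\sum_{j\ne k}(a_j^{\rm T}a_k)^2\le p^2/(n-1)$. Hence $\|A^{\rm T}A-I_p\|=o_p(1)$.

With probability tending to one, $\|e+Ah\|\le1/2$ for all $\|h\|\le1/8$. Since $u^2/3\le\omega(u)\le u^2$ for $|u|\le1/2$, on this ball
$$H(h)\le1_n^{\rm T}e+\|r\|\|h\|-\|h\|^2/12+\|e\|^2/3,\qquad H(0)\ge1_n^{\rm T}e-\|e\|^2.$$
Thus $H<H(0)$ on the boundary of the ball, and by concavity the maximum is attained inside. It follows that $|\sup H-1_n^{\rm T}e|\le3\|r\|^2+\|e\|^2$, and (4) completes the proof. □

We turn to Theorem 2. By Theorem 1 and a subsequence argument, we may assume $p\ge n^{1/3}$. We may also take $\delta\le1$. Put
$$\beta=\delta/10,\qquad\kappa=p/n\le n^{-10\beta},\qquad N=p^2/n.$$
Following Erdős et al. (2013), write $U\prec V$ if ${\rm pr}(|U|>n^\gamma V)\le n^{-D}$ for all $\gamma,D>0$ and large $n$, uniformly in row and column indices. We work on the $\mathcal F$-measurable event $\max_j(|\lambda_j|+w_{nj})\le(\log n)^C$. By Lemma 1, its complement has probability smaller than any power of $n$.

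Call $\xi_{ij}$ *large* if $|\xi_{ij}|>n^{-\beta}$, and *small* otherwise. By Markov's inequality,
$${\rm pr}(\xi_{ij}\text{ large})\le Cn^{-1-2\beta},\qquad E(Z_{ij}^2;\xi_{ij}\text{ large})\le Cn^{-4\beta}.\tag{A2}$$
A column is *tame* if it has no large entry. We use the following further notation:

- $\Xi$ is the matrix $(\xi_{ij})$ with the large entries replaced by zero;
- $I$ is the set of rows containing a large entry, and $\Xi_I$ is the corresponding submatrix;
- $J$ is the set of columns having a large entry that shares its row with another large entry;
- $I_J$ is the set of rows having a large entry in some column of $J$.

Every row with two or more large entries lies in $I_J$, and all large entries of a row in $I_J$ belong to columns of $J$.

**Lemma 3.** *The following statements hold.*

(i) $|I|=o_p(p)$, $|J|=O_p(n^{-4\beta}N)$ *and* $|I_J|\prec|J|$.

(ii) $\|\Xi^{\rm T}\Xi-I_p\|+\|\Xi_I\|\prec n^{-\beta}$, $\sum_j\Xi_{ij}^2\prec n^{-2\beta}$ *and* $\|\Xi_j\|+|1_n^{\rm T}\Xi_j|\prec1$.

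(iii) $\sum_j\lambda_j\Xi_{ij}\prec n^{-\beta}$ *and* $\sum_{j\in J}\lambda_j\Xi_{ij}\prec n^{-\beta}$.

(iv) $M_i+|\log M_i|\prec1$ *for all $i$*; $M_i-1\prec n^{-\beta}$ *for $i\notin I$*; $e_i\prec n^{-\beta}$ *for $i\notin I_J$*.

*Proof.* By (A2), $E|I|\le Cpn^{-2\beta}$ and $E|J|\le Cn^{-4\beta}N$. The probability that some row or column has $k$ large entries is at most $2n(Cn^{-2\beta})^k$. This gives (i).

The entries of $\Xi$ are independent and bounded by $n^{-\beta}$. They have mean $O(n^{-1-3\beta})$ and second moment $n^{-1}\{1+O(n^{-4\beta})\}$. Bernstein's inequality gives the last two assertions of (ii).

For the first assertion we use the matrix Bernstein inequality (Tropp, 2012). If $Q_i$ are independent nonnegative definite $p\times p$ matrices with $\|Q_i\|\le B$ and $\|\sum E(Q_i)\|\le\nu$, then $\|\sum\{Q_i-E(Q_i)\}\|\le C\{(B\nu t)^{1/2}+Bt\}$ with probability at least $1-2pe^{-t}$. Apply it to the outer products of the rows of $\Xi$, truncated at $B=n^{\gamma-2\beta}$, and then to the same products multiplied by the indicator of $i\in I$. The expected sums are $I_p+O(n^{-4\beta})$ and $O(\kappa)$ in norm.

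For (iii), condition on $\mathcal F$ and on the positions of the large entries, which determine $J$. The variables $\lambda_j\Xi_{ij}$ are then independent over $j$. By (ii), their means and variances are $\prec n^{-1}$, and they are bounded by $n^{-\beta}(\log n)^C$. Bernstein's inequality applies.

By (ii) and (iii), the product $M_i'$ of $m_{ij}$ over the small entries of row $i$ satisfies $M_i'-1\prec n^{-\beta}$. Together with (3) and the bound on the number of large entries, this gives the claims about $M_i$. Let $u_i=\sum_j\lambda_j\Xi_{ij}$. If row $i$ has no large entry, then $1+e_i=M_i'(1+u_i)$. If it has exactly one, in column $j$, then $1+e_i=M_i'(1+m_{ij}u_i)$. This proves (iv). □

**Lemma 4.** *There are $\tilde e\in R^n$ and $\tilde r\in R^p$, with $\tilde r_j=0$ unless column $j$ is tame, such that*
$$\|r-\tilde r\|^2+\|e-\tilde e\|^2+\|\Xi^{\rm T}\tilde e\|^2=o_p(N),$$
$$\|\tilde r\|^2=N+o_p(N),\qquad\|\tilde e\|^2=N/2+o_p(N),\qquad\|\tilde e\|_\infty\prec\kappa,\qquad\|\Xi\tilde r\|_\infty\prec\kappa^{1/2}.$$

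*Proof.* Let $K=\exp\{(\log n)^{1/2}\}$. For a tame column, obtain $\tilde a_j$ from $\xi_j$ by replacing the entries with $|Z_{ij}|>K$ by zero and then subtracting the column average. For other columns put $\tilde a_j=0$. Define
$$\tilde x_j=\lambda_j\tilde a_j,\qquad\tilde u^{(j)}=\sum_{k\ne j}\tilde x_k,\qquad\tilde r_j=-\tilde a_j^{\rm T}\tilde u^{(j)},\qquad\tilde e=-\sum_{j<k}\tilde x_j\tilde x_k.$$

We first compare these with the original vectors. For a tame column, $\|a_j-\xi_j\|\prec n^{-\beta}$. Truncation at $K$ changes $\xi_j$ by a vector of mean squared norm $O(K^{-\delta})$, and centring can only reduce the distance to $a_j$. For other columns, $\|a_j\|\le(\log n)^C\|\xi_j\|$ by (3), and $E(\|\xi_j\|^2;j\text{ not tame})\le Cn^{-2\beta}$. Hence
$$\sum_j(\|a_j-\tilde a_j\|^2+\|x_j-\tilde x_j\|^2)=o_p(p),\qquad\sum_j\|a_j\|^2=p+o_p(p).$$
For tame columns, $\|x_j\|^2-w_{nj}\prec n^{-\beta}$, and there are $O_p(pn^{-2\beta})$ other columns. Owen's theorem and Lemma 1 give $\sum_jw_{nj}=p+o_p(p)$, so $\sum_j\|x_j\|^2=p+o_p(p)$.

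The second moment calculations of Lemma 2 apply to any zero-sum vectors that are permuted with the columns. They show that $E_*(\|r^0-\tilde r\|^2+\|e^0-\tilde e\|^2)=o_p(N)$, and that
$$E_*\|\tilde r\|^2=\sum_{j\ne k}\frac{\|\tilde a_j\|^2\|\tilde x_k\|^2}{n-1}=N+o_p(N),\qquad E_*\|\tilde e\|^2=\sum_{j<k}\frac{\|\tilde x_j\|^2\|\tilde x_k\|^2}{n}=\frac N2+o_p(N).$$
By Lemma 2, $\|r-r^0\|^2+\|e-e^0\|^2=O_p(\kappa N)$.

We next prove concentration. The entries of $\tilde a_j$ are bounded by $2K n^{-1/2}$. Coordinates of a random permutation are negatively associated (Joag-Dev & Proschan, 1983), so Hoeffding's inequality, applied to the positive and negative parts of $f$, gives
$$\tilde a_j^{\rm T}f\prec n^{-1/2}\|f\|\tag{A3}$$
whenever $f$ is determined by $\mathcal F$ and the other columns. For any fixed set $D$, Hoeffding's inequality also gives $\|\sum_{k\in D}\tilde x_k\|_\infty\prec\kappa^{1/2}$.

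It follows that $\tilde r_j\prec\kappa^{1/2}$ and $\tilde a_j^{\rm T}\tilde a_k\prec n^{-1/2}$ for $j\ne k$. Gershgorin's theorem gives $\|(\tilde a_{ij})\|^2\prec1+pn^{-1/2}$. Since $-2\tilde e=(\sum_j\tilde x_j)^2-\sum_j\tilde x_j^2$, we have $\|\tilde e\|_\infty\prec\kappa$. All these variables are bounded by powers of $n$, so the bounds extend to moments.

Let a superscript $(j)$ denote omission of column $j$. Then, by (A3),
$$\|\tilde r\|^2-\|\tilde r^{(j)}\|^2=\tilde r_j^2+\sum_{k\ne j}(\tilde a_k^{\rm T}\tilde x_j)^2-2\tilde x_j^{\rm T}\sum_{k\ne j}\tilde r_k^{(j)}\tilde a_k\prec\kappa(1+pn^{-1/2})^{1/2},$$
$$\|\tilde e\|^2-\|\tilde e^{(j)}\|^2=\|\tilde x_j\tilde u^{(j)}\|^2-2\tilde x_j^{\rm T}(\tilde u^{(j)}\tilde e^{(j)})\prec\kappa.$$
By the Efron–Stein inequality, the conditional variances of $\|\tilde r\|^2$ and $\|\tilde e\|^2$ are $\prec N^2(p^{-1}+n^{-1/2})$. This proves the claims about their sizes.

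Next,
$$\Xi_j^{\rm T}\tilde e=\Xi_j^{\rm T}\tilde e^{(j)}-(\Xi_j\tilde x_j)^{\rm T}\tilde u^{(j)}.$$
By (A1), Lemma 3(ii) and $1_n^{\rm T}\tilde u^{(j)}=0$, both terms have conditional second moment $\prec\kappa^2$. Thus $E_*\|\Xi^{\rm T}\tilde e\|^2\prec\kappa N$.

Finally, put $f_j=\sum_{k<j}\tilde x_k$. Then $-(\Xi\tilde r)_i$ is the sum of $\sum_j\Xi_{ij}\tilde a_j^{\rm T}f_j$ and the same expression with the order of the columns reversed. Given $\mathcal F$ and the earlier columns, the $j$th term has mean $(f_j)_i\,\Xi_j^{\rm T}\tilde a_j/(n-1)\prec\kappa^{1/2}/n$. The sum of the squared terms is $\prec\kappa$, by (A3) and Lemma 3(ii). Burkholder's inequality, for moments of arbitrarily high order, gives $(\Xi\tilde r)_i\prec\kappa^{1/2}$. □

*Proof of Theorem* 2. By Lemma 2, $1_n^{\rm T}e=O_p(N^{1/2})$. In view of (4), it suffices to show that
$$\sup_hH(h)=1_n^{\rm T}e+N/4+o_p(N).\tag{A4}$$
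Lemmas 3 and 4 give $\|\tilde e+\Xi\tilde r\|^2=3N/2+o_p(N)$.

For the lower bound, take $h_j=-\lambda_j$ for $j\in J$ and $h_j=\tilde r_j$ otherwise. Then $\|h-\tilde r\|^2=o_p(N)$ and $\|\Xi h\|_\infty\prec n^{-\beta}$. With $y=e+Ah$,
$$H(h)=1_n^{\rm T}e+r^{\rm T}h-\sum_i\omega(y_i),\qquad r^{\rm T}h=N+o_p(N).$$

If $i\in I_J$, every large entry of row $i$ has coefficient $\lambda_j+h_j=0$, so $1+y_i=M_i[1+\{\Xi(\lambda+h)\}_i]$. By Lemma 3, $\omega(y_i)\prec1$, and these rows contribute $o_p(N)$ in total.

If $i\notin I_J$, then $y_i=e_i+M_i(\Xi h)_i\prec n^{-\beta}$. Moreover,
$$\sum_i(M_i-1)^2(\Xi h)_i^2\prec n^{-2\beta}\|\Xi h\|^2+\|\Xi_Ih\|^2\prec n^{-2\beta}\|h\|^2.$$
Therefore $\sum_{i\notin I_J}\omega(y_i)\le\|e+\Xi h\|^2/2+o_p(N)=3N/4+o_p(N)$. This proves the lower bound in (A4).

For the upper bound, let $v_i=(\tilde e+\Xi\tilde r)_i$ for $i\notin I$ and $v_i=0$ for $i\in I$. By Lemmas 3 and 4, $\|v\|_\infty=o_p(1)$ and $\|v-\tilde e-\Xi\tilde r\|^2=o_p(N)$. Since $A^{\rm T}v=\Xi^{\rm T}(Mv)$, the same lemmas give $\|r-A^{\rm T}v\|^2=o_p(N)$.

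Put $q_i(h)=(1-v_i)\{1+e_i+(Ah)_i\}-1$. For every $h$,
$$H(h)=1_n^{\rm T}e+\Big\{\sum_i\omega(-v_i)-v^{\rm T}e\Big\}+(r-A^{\rm T}v)^{\rm T}h-\sum_i\omega\{q_i(h)\}.\tag{A5}$$
The term in large braces is $3N/4-N/2+o_p(N)$.

To bound the last two terms we use the small-ball argument of Koltchinskii & Mendelson (2015). The Rosenthal and Paley–Zygmund inequalities give ${\rm pr}(|h^{\rm T}Z_1|\ge\|h\|/2)\ge c$ for all $h$. These events form a class of Vapnik–Chervonenkis dimension $O(p)=o(n)$. Using Lemma 3(i) and (iv), we see that with probability tending to one, simultaneously for all $h$, at least $cn/2$ rows outside $I$ satisfy
$$|q_i(h)-q_i(0)|\ge n^{-1/2}\|h\|/3.$$

Let $\rho=C\|q(0)\|+N^{1/2}=O_p(N^{1/2})$, with $C$ large. If $\|h\|\ge\rho$, at most $cn/4$ rows have $|q_i(0)|>n^{-1/2}\|h\|/6$. Consequently, for a constant $c'>0$,
$$\sum_i\omega\{q_i(h)\}\ge c'\min(\|h\|^2,n^{1/2}\|h\|)\ge c'N^{1/2}\|h\|,$$
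and the last two terms of (A5) have a negative sum. If $\|h\|\le\rho$, their sum is at most $\rho\|r-A^{\rm T}v\|=o_p(N)$. This proves (A4). □

**Lemma 5.** *The function $g$ is even and continuous, $g(0)=0$, and $g'>0$ on $(0,\infty)$. Moreover, $g'(x)\sim2x^3$ as $x\downarrow0$ and $g'(x)\sim2/x$ as $x\to\infty$.*

*Proof.* Evenness is clear, and continuity follows by dominated convergence. For $x>0$ put $y=1/x$. The maximizer in the definition of $g$ is $t=s-y$, where $s>0$ solves $s-1/s=G+y$. We have $1/s\le1+|G|$ and $\partial s/\partial G=s^2/(1+s^2)$.

Differentiation gives $g'(x)=2yE(1-y/s)$. Gaussian integration by parts gives $E(G/s)=-E\{1/(1+s^2)\}$. Since $G/s=1-s^{-2}-y/s$,
$$g'(x)=2yE(1-y/s)=2yE\Big\{\frac1{s^2(1+s^2)}\Big\}>0.$$
The first expression gives the behaviour as $y\to0$. The second gives it as $y\to\infty$, because $s/y\to1$, and $s\ge y/2$ unless $G<-y/2$. □

We use the following elementary fact twice. Suppose concave functions converge pointwise on an open interval to a finite function that tends to $-\infty$ at both ends. Then their suprema converge to its supremum.

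*Proof of Theorem* 3. We drop the column index and write $\bar w$ for $\bar w_{n1}$. Let $\rho_n=nE\{\log(1+\xi^4)\}\ge c/n$, and fix $\eta\in(0,1)$. Let $k$ be the number of entries with $|\xi_i|>\eta$. Its mean $\pi$ tends to zero and is $O(\rho_n)$. Let $T_l=\sum_{|\xi_i|\le\eta}\xi_i^l$.

Outside an event of probability $e^{-cn}$, at least $cn$ observations satisfy $c\le|Z_i|\le1/c$. Then $\sum_{|\xi_i|\le\eta}\omega(t\xi_i)\ge c\min(t^2,n^{1/2}|t|)$ for all $t$. Since $\log(1+ty)\le|t|+\log(1+|y|)$, maximizing over $t$ gives
$$\bar w\le C(T_1^2+k^2)+2\sum_{|\xi_i|>\eta}\log(1+|\xi_i|).\tag{A6}$$
The maximization applies when $|T_1|+k\le cn^{1/2}$; otherwise (A6) follows from $\bar w\le n^{1/2}$. By (A6), the event $k\ge2$ contributes $O(\pi\rho_n)+o(n^{-1})=o(\rho_n)$ to $b_n$.

Suppose $k=1$, and condition on the value $y$ of the exceptional entry. For the other entries, $\sum\log(1+t\xi_i)$ converges in distribution, locally uniformly in $t$, to $tG-t^2/2$. If $y=y_n$ has a finite limit $y_0$, the fact above and (A6) give $E(\bar w\mid y_n)\to1+g(y_0)$. If $|y_n|\to\infty$ with $\log|y_n|\le n^{1/4}$, then (A6) and the choice $t={\rm sign}(y_n)$ give $E(\bar w\mid y_n)\sim2\log|y_n|\sim g(y_n)$.

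Hence $E(\bar w\mid y)-1=\{1+o(1)\}g(y)$ uniformly for $\eta<|y|\le\exp(n^{1/4})$. Larger values contribute $o(n^{-1})$ by Chebyshev's inequality. The event $k=1$ therefore contributes
$$nE\{g(\xi);|\xi|>\eta\}+o(\rho_n).\tag{A7}$$

Now condition on $k=0$, and rescale the entries by a factor $1+o(1)$ so that $E(T_2)=1$. Put $\nu_l=E(T_l)$ and $\Delta=T_2-1$. Then $\nu_4\le C\rho_n$ and $\nu_4\to0$. By the Cauchy–Schwarz inequality, $\nu_3^2\le\nu_4$ and
$$\nu_1^2\le C\pi E(Z^2;|\xi|>\eta)=o(\rho_n).$$
The constants in the $O$-terms below do not depend on $\eta$. We may discard the events $T_2<1/2$ and $w_{n1}\ne\bar w$, and the event on which (A6) fails, since their probabilities are $O\{\exp(-n^c)\}$.

Let $t_0=T_1/T_2$. If $|t_0|\max_i|\xi_i|\le1/16$, then $|\lambda|\le2|t_0|$, and the second derivative of $\sum\log(1+t\xi_i)$ is at most $-T_2/2$ for $|t|\le2|t_0|$. The first derivative at $t_0$ is $t_0^2T_3+O(|t_0|^3T_4)$. Expanding the value at $t_0$ therefore gives
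$$\bar w=\frac{T_1^2}{T_2}+\frac{2T_1^3T_3}{3T_2^3}-\frac{T_1^4T_4}{2T_2^4}+O\{(1+T_1^8)(T_3^2+\eta T_4)\}.$$
If $|t_0|\max_i|\xi_i|>1/16$, then $1\le C\eta|T_1|$ and $1\le C\eta|T_1|^5T_4$. By (A6), the remainder then dominates every other term, so the expansion still holds. Expanding in $\Delta$,
$$\begin{aligned}\bar w={}&T_1^2(1-\Delta+\Delta^2)+\tfrac23T_1^3T_3-\tfrac12T_1^4T_4\\&+O\{(1+T_1^8)(T_3^2+\eta T_4+|\Delta|^3+|T_3\Delta|+T_4|\Delta|)\}.\end{aligned}\tag{A8}$$

Assign degree $l$ to $T_l$. A joint cumulant of the $T_l$ with total degree $d$ equals $\nu_d+O(n^{-1})$ if $d\le4$, and is $O(\eta^{d-4}\nu_4)$ if $d\ge5$. Put $\epsilon=\eta\nu_4+|\nu_3|\nu_4^{1/2}+n^{-1}$. The moment–cumulant formula gives, up to errors $O(\epsilon)+o(\rho_n)$,
$$E(T_1^2)=1,\qquad E(T_1^2\Delta)=E(T_1^2\Delta^2)=\nu_4,\qquad E(T_1^3T_3)=E(T_1^4T_4)=3\nu_4.$$
With $V=1+T_1^8$, the same formula gives
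$$E\{V(T_4+\Delta^2)\}=O(\nu_4),\qquad E\{V(T_3^2+T_4^2+\Delta^4)\}=O(\nu_3^2+\eta^2\nu_4+\nu_4^2).$$
By the Cauchy–Schwarz inequality, the remainder in (A8) has mean $O(\epsilon)+o(\rho_n)$. Thus
$$E(\bar w\mid k=0)=1+\nu_4/2+O(\epsilon)+o(\rho_n).\tag{A9}$$

If $E(Z^4)<\infty$, then $\rho_n=O(n^{-1})$ and the theorem follows. If $E(Z^4)=\infty$, then $n\nu_4\to\infty$. For every $L$, splitting at $|Z|=L$ gives $\nu_3^2\le CL^2/n+C\nu_4E(Z^2;|Z|>L)$, so $\nu_3^2=o(\nu_4)$. Hence $\epsilon\le\{\eta+o(1)\}\nu_4$. Add (A7) and (A9), use $g(x)\sim x^4/2$ at the origin, and let $\eta\to0$. □

*Proof of Theorem* 4. By Owen's theorem and Lemma 1, the $\bar w_{nj}$ are independent and identically distributed, with variance tending to 2 and bounded fourth moments. They all equal the $w_{nj}$ with probability tending to one. Lyapunov's theorem gives
$$(2p)^{-1/2}\Big\{\sum_jw_{nj}-p(1+b_n)\Big\}\to N(0,1)$$
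in distribution. Apply Theorem 1 or 2 and then Theorem 3. The errors $O_p(pn^{-1/2})$ and $O(p/n)$ are $o_p(p^{1/2})$ and can be absorbed in $\zeta_n$, which gives (5).

Both terms in the square brackets of (5) are positive, so (1) holds if and only if each is $o(p^{1/2})$. By Lemma 5, this is (6). □

*Proof of Theorem* 5. We drop the column index. The sum $\sum\xi_i$, the sum of squares $\sum\xi_i^2$ and the point process of the $\xi_i$ on $R\setminus\{0\}$ converge jointly in distribution to $S$, $\sum Y_k^2$ and the point process of the $Y_k$ (Logan et al., 1973; Resnick, 1986). Take a representation in which the convergence is almost sure.

Then $t\sum\xi_i-\sum\omega(t\xi_i)$ converges to $tS-\sum\omega(tY_k)$ wherever the limit is finite. The limit tends to $-\infty$ at both ends of its domain; at an infinite end this follows from $\sum|Y_k|=\infty$. Hence $w_{n1}\to W$ in distribution, and by Lemma 1 all moments of $\bar w_{n1}$ converge.

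With positive probability exactly one jump exceeds 1 in modulus. Its size is unbounded and is independent of the compensated small jumps. Taking $t=\pm1/2$ shows that $W$ is unbounded, so ${\rm var}(W)>0$. The normal limit now follows from Lyapunov's theorem and Theorem 1.

It remains to show that $E(W)>1$. Let $z=a_1/\|a_1\|$, so that $\sum z_i=0$ and $|z_iz_l|\le1/2$ for $i\ne l$, and put $h_i=z_i^2$. Let $w^{(i)}$ be the univariate ratio with observation $i$ omitted. Evaluating its dual criterion at $t=\lambda-z_i/\|a_1\|$ and summing over $i$ gives
$$\sum_iw^{(i)}\ge(n-1)w_{n1}+2\sum_{i\ne l}\log(1-z_iz_l).$$
Here $-\sum_{i\ne l}z_iz_l=1$, and for $k\ge2$,
$$\sum_{i\ne l}(z_iz_l)^k\le\sum_{i\ne l}h_ih_l\,\frac{h_i^{k-2}+h_l^{k-2}}2=\sum_ih_i^{k-1}(1-h_i).$$
Expanding the logarithm, we obtain
$$\sum_iw^{(i)}-(n-1)w_{n1}\ge2\sum_i\sum_{k\ge1}\frac{h_i^k}{k(k+1)}\ge1+\frac13\sum_ih_i^2.$$

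The variables $\lambda$, $\max_im_i$, $\|\xi\|$ and $1/\max_i|\xi_i|$ are all tight, so $\max_ih_i$ is bounded away from zero in probability. Put $f_n=E(\bar w_{n1})$ and take expectations, the truncation errors being negligible by Lemma 1. For some $c>0$ and all large $n$,
$$\frac{f_{n-1}}{n-1}-\frac{f_n}{n}\ge\frac{1+c}{n(n-1)}.$$
Summing over all larger sample sizes gives $f_n\ge1+c$, and hence $E(W)>1$. □

## References

Chardon, H., Pathak, R. & Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, S. X., Peng, L. & Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–22.

DiCiccio, T. J., Hall, P. & Romano, J. P. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19**, 1053–61.

Erdős, L., Knowles, A. & Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837–926.

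He, Y., Meng, B., Zeng, Z. & Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741–8.

Heiny, J. & Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. *Ann. Inst. H. Poincaré Prob. Statist.* **60**, 1048–76.

Hjort, N. L., McKeague, I. W. & Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–111.

Jaeger, A. & Lazar, N. (2015). Composite empirical likelihood. arXiv preprint.

Joag-Dev, K. & Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–95.

Koltchinskii, V. & Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991–3008.

Li, Y., Pan, G. & Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

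Liu, Y. & Chen, J. (2010). Adjusted empirical likelihood with high-order precision. *Ann. Statist.* **38**, 1341–62.

Liu, Y., Zou, C. & Wang, Z. (2013). Calibration of the empirical likelihood for high-dimensional data. *Ann. Inst. Statist. Math.* **65**, 529–50.

Logan, B. F., Mallows, C. L., Rice, S. O. & Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Prob.* **1**, 788–809.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–49.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

Peng, H. & Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954–81.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32**, 1192–214.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–66.

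Resnick, S. I. (1986). Point processes, regular variation and weak convergence. *Adv. Appl. Prob.* **18**, 66–138.

Shen, X. & Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.
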